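# Gaussian scale mixtures as limits of sojourn functionals with sign-changing covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines sojourn functionals of long-memory spatiotemporal Gaussian random fields whose covariance may change sign. Let $H\in(1/2,1)$, and let $W\ge0$ be an arbitrary random variable. Take any field whose correlations are $O(\tau^{-\beta})$ in time, with $\beta>2-2H$. We perturb it by an independent stationary Gaussian process with arbitrarily small variance and vanishing correlations. The centred sojourn functional above level zero, divided by $T^H$, then converges in finite-dimensional distributions to $\sqrt W B_H$, where $B_H$ is a fractional Brownian motion independent of $W$. Thus every centred Gaussian scale mixture, including every symmetric stable law, is a limit law of this functional, and no chaos of fixed order contributes. A square integrable transformation has a limit of infinite variance for some field with vanishing correlations if and only if, up to a constant, it is odd and not a polynomial. The correlations can then decay at any prescribed rate slower than all powers. Power decay rules out such limits, provided the covariance stays above $-1$.

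## 1 Introduction

The volume of an excursion set, or first Minkowski functional, is a basic descriptor of random surfaces in cosmology, imaging and the geosciences. For a field evolving in time, its time integral is a sojourn functional. The asymptotic analysis of such functionals rests on the Hermite expansion. Under short memory the limit is normal (see Breuer and Major [2]). Under regular long memory the lowest chaos dominates, and the limit is of Hermite type (see Dobrushin and Major [4]; Taqqu [17]).

Leonenko and Ruiz-Medina [10] proved this reduction principle without regular variation, for spatiotemporal fields observed on a fixed convex body. They deduced that the sojourn functional above any level is asymptotically normal. Besides long memory and decay of correlations, they assume that the covariance is non-negative (see their Condition 1 and Remark 1). We ask what remains when this last assumption is removed.

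It is known that oscillations can change the dominant chaos (see, e.g., Rosenblatt [15]; Major [12]; Giraitis and Surgailis [6]). On the sphere, Marinucci, Rossi and Vidotto [13] found sojourn limits in the first, second and third chaos. The recent theorem of Düker, Ruiz-Medina and Zoubouloglou [5] allows several orders at once, but finitely many for a scalar functional. Leonenko, Maini, Nourdin and Pistolato [9] obtain Gaussian and Rosenblatt-type limits for Gneiting covariances. Stable limits occur when the transformation itself has infinite variance (see Sly and Heyde [16]). One might therefore expect that a bounded transformation always reduces to finitely many chaoses, up to a normal term.

We show that this is false. At level zero, every centred Gaussian scale mixture is a limit law of the sojourn functional of some field that meets all the hypotheses of [10] except the sign condition (Theorem 2). The convergence holds as $T\to\infty$, without passing to a subsequence. We know of no earlier example in which a bounded function of a Gaussian field with vanishing correlations has a limit of infinite variance. Theorems 1 and 3 identify the transformations for which such limits can occur, and show that power decay is the borderline.

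The closest work in method is that of Lachièze-Rey [8]. He showed that the variance of the excursion volume at level zero is governed by sums of an odd number of frequencies that nearly vanish, and obtained a wide range of variance growth rates from atomic spectra. We use exact relations of this kind, of growing length, to prescribe the limit law. Random scale factors appear in a fixed chaos in Bell and Nualart [1]. Arbitrary limit laws appear in Thouvenot and Weiss [18], where the function being summed is free. Here that function is fixed, and only the covariance is chosen.

Section 2 fixes notation. Section 3 gives conditions under which finitely many chaoses suffice. The main results are stated and proved in Section 4. Examples and a discussion follow in Sections 5 and 6.

## 2 Hermite expansions and Wick products

Let $\mathcal K\subset\mathbb R^d$, $d\ge1$, be a convex body with volume $|\mathcal K|$ and diameter $\mathcal D$.

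**Condition 1.** $Z$ is a measurable, mean-square continuous, centred Gaussian field on $\mathbb R^d\times\mathbb R$, with unit variance and covariance $C(\|\mathbf x-\mathbf y\|,|t-s|)$.

This is Condition 1 of [10] without the requirement $C\ge0$. Put
$$\bar C(\tau)=\sup_{0\le z\le\mathcal D}|C(z,\tau)|,\qquad v_Q(T)=\int_{(\mathcal K\times[0,T])^2}C^Q(\|\mathbf x-\mathbf y\|,|t-s|)\,d\mathbf x\,dt\,d\mathbf y\,ds\ge0 .$$

**Condition 2** (as in [10]). (i) $\bar C(\tau)\to0$ as $\tau\to\infty$. (ii) For a given $m\ge1$ and some $\delta\in(0,1)$, $v_m(T)/T^{1+\delta}\to\infty$.

Let $\phi$ be the standard normal density, and let $G=\sum_{Q\ge0}G_QH_Q/Q!$ be the Hermite expansion of $G\in L_2(\phi)$. Write $\gamma_Q=G_Q^2/Q!$ and $\Gamma_G(s)=\sum_{Q\ge1}\gamma_Qs^Q$. Then $G(Z)$ has covariance $\Gamma_G(C)$, and
$$A_T=\int_0^T\!\!\int_{\mathcal K}G(Z(\mathbf x,t))\,d\mathbf x\,dt\quad\text{satisfies}\quad\operatorname{Var}A_T=\sum_{Q\ge1}\gamma_Qv_Q(T).$$
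The $Q$th term is the variance of the projection of $A_T$ on the $Q$th chaos.

The sojourn functionals $M^{(1)}_T(u)$ and $M_T^{(2)}(u)$ correspond to $G=1_{\{z\ge u\}}$ and $G=1_{\{|z|\ge u\}}$. For the first, $G_Q=\phi(u)H_{Q-1}(u)$ when $Q\ge1$. In particular, $G=1_{\{z\ge0\}}-1/2$ is odd almost everywhere, and for odd $q$,
$$G_q^2=((q-2)!!)^2/(2\pi),\qquad G_{q+2}=-qG_q.\tag{1}$$

All complex Gaussian variables and processes below are centred and circular, that is, invariant in law under multiplication by $e^{i\varphi}$. Their Wick powers (see Janson [7], Chapter 3) are defined by
$$\exp\big(s\bar X+tX-st\,\mathbb E|X|^2\big)=\sum_{a,b\ge0}\frac{s^at^b}{a!\,b!}:\!\bar X^aX^b\!:.\tag{2}$$
If $X,Y$ are jointly circular and $v=\mathbb EX\bar Y$ is real, then
$$\mathbb E\Big[:\!\bar X^aX^b\!:\ \overline{:\!\bar Y^{a'}Y^{b'}\!:}\Big]=\delta_{aa'}\delta_{bb'}\,a!\,b!\,v^{a+b}.\tag{3}$$
If $Z$ is a sum of independent real Gaussian variables and real parts of circular ones, then $H_Q(Z)=\,:\!Z^Q\!:$ expands into Wick monomials by the multinomial theorem.

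From now on $X$ is a complex Gaussian variable with $\mathbb E|X|^2=1$, so $|X|^2$ is standard exponential. The letter $c$ denotes positive constants.

## 3 Reduction to finitely many chaoses

The first result shows where the examples must be sought. Its proof bounds the higher chaoses by an even one, a standard device (see, e.g., Maini and Nourdin [11]).

**Theorem 1.** *Assume Condition 1, let $G\in L_2(\phi)$ be non-constant, and suppose that one of the following holds:*

- *(a) $C\ge0$;*
- *(b) $G$ is a polynomial;*
- *(c) $G_p\ne0$ for some even $p\ge2$;*
- *(d) $\bar C(\tau)=O(\tau^{-\beta})$ for some $\beta>0$, and $C>-1$ on $[0,\mathcal D]\times[0,\infty)$.*

*Then there are $T_0$ and $\epsilon_M\to0$ such that*
$$\sum_{Q>M}\gamma_Qv_Q(T)\le\epsilon_M\operatorname{Var}A_T\qquad(T\ge T_0,\ M\ge1).\tag{4}$$
*Consequently, for any constants $a_T>0$ and $b_T$, every limit in distribution of $(A_T-b_T)/a_T$ as $T\to\infty$ has finite variance.*

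*Proof.* Case (b) of (4) is trivial. In case (a), let $p$ be the Hermite rank of $G$. In cases (a) and (c) we then have $v_Q\le v_p\le\operatorname{Var}A_T/\gamma_p$ for $Q\ge p$. This gives (4), since $\sum\gamma_Q<\infty$.

In case (d) we may assume that $G_Q\neq0$ for infinitely many odd $Q$. Take an even $p>1/\beta$. Then $v_Q\le v_p\le cT$ for $Q\ge p$, so it suffices to show that $\operatorname{Var}A_T\ge c'T$ for large $T$. By continuity and decay, $C\ge-s_0$ on $[0,\mathcal D]\times[0,\infty)$ for some $s_0\in(0,1)$. Fix $s_1\in(s_0,1)$. Since $C>s_1$ near the origin, for odd $Q>p$,
$$\lim_{T\to\infty}\frac{v_Q(T)}T=\int_{\mathbb R}\int_{\mathcal K^2}C^Q\ge c\,s_1^Q-s_0^{Q-p}\int_{\mathbb R}\int_{\mathcal K^2}C^p .$$
This is positive for large $Q$, and we choose such a $Q$ with $G_Q\ne0$.

It remains to consider a non-degenerate limit. By (4) and hypercontractivity, the standardized variables $(A_T-\mathbb EA_T)/\sqrt{\operatorname{Var}A_T}$ lie within $\sqrt{\epsilon_M}$, in $L_2$, of a family bounded in $L_4$. Their squares are therefore uniformly integrable, and all their subsequential limits have variance one. The convergence of types theorem concludes the proof. ∎

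## 4 Sojourn functionals at level zero and other odd transformations

Fix $H\in(1/2,1)$ and a field $Z_0$ with covariance $C_0$.

**Condition 3.** $Z_0$ satisfies Condition 1, and $\int_1^\infty\tau^{1-2H}\bar C_0(\tau)\,d\tau<\infty$.

We consider
$$Z(\mathbf x,t)=\sqrt{1-\sigma^2}\,Z_0(\mathbf x,t)+U(t).\tag{5}$$
Here $U$ is a centred stationary Gaussian process independent of $Z_0$, with continuous covariance $r$ and variance $\sigma^2<1$. Such a field satisfies Condition 1.

If $r(\tau)\to0$ and $Z_0$ satisfies Condition 2, then $Z$ satisfies Condition 2 with the same $m$. Indeed, $C^m-(1-\sigma^2)^mC_0^m$ is a sum of products of covariances.

Below, $B_H$ is a standard fractional Brownian motion independent of $W$.

**Theorem 2.** *Assume Condition 3. Let $\varepsilon>0$, let $W$ be any random variable with values in $[0,\infty)$, and let $G=1_{\{z\ge0\}}-1/2$, so that $A_T=M_T^{(1)}(0)-T|\mathcal K|/2$. There is a process $U$ with*
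$$|r(\tau)|\le\varepsilon\,(1+\log(1+\tau^2))^{-1/3}$$
*such that the field (5) has the following properties as $T\to\infty$.*

- *(i) $(T^{-H}A_{Tt})_{t\ge0}\to(\sqrt W\,B_H(t))_{t\ge0}$ in finite-dimensional distributions.*
- *(ii) $T^{-2H}\operatorname{Var}A_T\to\mathbb EW\in[0,\infty]$. If $\mathbb EW<\infty$, the convergence in (i) holds in $C[0,1]$.*
- *(iii) For every $Q$, the projection of $T^{-H}A_T$ on the $Q$th chaos tends to zero in $L_2$.*

**Theorem 3.** *Assume Condition 3, and let $\varepsilon>0$. Let $G\in L_2(\phi)$ be odd and not a polynomial. Let $\rho:[0,\infty)\to(0,\infty)$ be continuous, with $\tau^\beta\rho(\tau)\to\infty$ for every $\beta>0$. Let $W=h(|X|^2)$, where $h(y)=\sum_{m\ \mathrm{even}}h_my^m$ is entire and $h_m\ge0$. Then there is a process $U$ with $|r|\le\min(\varepsilon,\rho)$ such that (i)–(iii) hold for the field (5).*

**Corollary 1.** *Let $G\in L_2(\phi)$. There is a field satisfying Conditions 1 and 2(i) for which an affine normalization of $A_T$ converges to a law of infinite variance if and only if $G-G_0$ is odd and not a polynomial. Among the functionals $M^{(1)}_T(u)$ and $M_T^{(2)}(u)$, this happens only for $M^{(1)}_T(0)$.*

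*Proof.* Necessity follows from Theorem 1(b) and (c). For sufficiency, apply Theorem 3 with $h=\cosh$, a function $\rho$ tending to zero, and $C_0(z,\tau)=e^{-z^2-\tau^2}$. Finally, $1_{\{z\ge u\}}$ has $G_2=u\phi(u)$, and $1_{\{|z|\ge u\}}$ is even. ∎

Theorems 2 and 3 are proved together, as **Case I** and **Case II** respectively. We may assume $\varepsilon\le1/3$.

The process $U$ will consist of one slowly decorrelating oscillation $\zeta$ and, for each time scale $2^k$, finitely many weak blocks. The two frequencies of a block satisfy one linear relation of large odd length with the frequency of $\zeta$. The terms resonating with this relation form an almost Gaussian noise, multiplied by a harmonic of $\zeta$. In Case I these harmonics are Bessel functions of $|\zeta|$, and sums of their squares approximate any increasing function.

### 4.1 Designs

Let
$$L(\tau)=\int_0^\infty(1+\tau^2)^{-\beta}\mu(d\beta),$$
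where $\mu$ is a measure on $(0,\infty)$, of mass at most $\varepsilon/2$, that charges every interval $(0,b)$.

- In Case I, $\mu$ is $\varepsilon/2$ times the gamma law of shape $1/3$. Thus $L(\tau)=\frac\varepsilon2(1+\log(1+\tau^2))^{-1/3}$.
- In Case II, $\mu=\sum_{n\geq1} d_n\delta_{1/n}$, with $d_n>0$ so small that also $L\le\rho/2$.

The function $L$ is a covariance and decreases to zero. It is slowly varying, because for each $b>0$ the exponents $\beta>b$ contribute $o(L(\tau))$. By the Cauchy–Schwarz inequality, $L(\tau)^2\le L(\tau^2)$.

Put $L_k=L(2^k)$ and $g_k=\sqrt{k\log(1/L_k)}$. The sequence $g_k$ increases, and
$$\sqrt k\le g_k=o(k),\qquad\log(1/L_k)=o(g_k),\qquad g_{2k}\le2g_k.\tag{6}$$

A *design* consists of a finite set of even integers $m\ge0$, weights $w_m>0$, and odd integers $q=q_m(k)\ge3$ of the following form.

- In Case I, the design has a parameter $\lambda>0$, and $q$ is the least odd integer not below $\max(3,\lambda^2/(2L_k))$. Thus $q\asymp k^{1/3}$. We put $f_m(y)=J_m(\lambda y)^2/\mathbb EJ_m(\lambda|X|)^2$, where $J_m$ is the Bessel function.
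- In Case II, $q=q_m$ does not depend on $k$, and $G_{q+m}\ne0$. We put $f_m(y)=y^{2m}/m!$.

The *profile* of the design is the function $\sum_mw_mf_m$.

**Lemma 1.** *Let $F:(0,\infty)\to[0,\infty)$ be non-decreasing in Case I, and a positive multiple of $h(y^2)$ in Case II. There are designs whose profiles $F_n$ satisfy $F_n\to F$ almost everywhere and $\mathbb EF_n(|X|)\to\mathbb EF(|X|)$. In Case II, the $n$th design can be chosen with all $q_m\ge n$.*

*Proof.* In Case II, take partial sums of the power series. Suitable $q_m$ exist because $G_Q\neq0$ for infinitely many odd $Q$.

In Case I, $F$ is an increasing limit of finite positive combinations of the indicators $1_{\{y>s\}}$, $s\ge0$. It suffices to approximate each indicator by profiles in $L_1$ of the law of $|X|$. Summable errors then give convergence almost everywhere. The approximation below works for all large $\lambda$, so one value of $\lambda$ serves a finite combination.

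For an even function $\psi\geq0$, put
$$\mathcal A\psi(y)=\frac1{2\pi}\int_0^{2\pi}\psi(y\cos\varphi)\,d\varphi .$$
This operator is a contraction from $L_1$ of the law of $\operatorname{Re}X$ to $L_1$ of the law of $|X|$. Let $\psi_s(x)=|x|(x^2-s^2)^{-1/2}1_{\{|x|>s\}}$. The substitution $t=y\sin\varphi$ gives, for $y>s$,
$$\mathcal A\psi_s(y)=\frac2\pi\int_0^{\sqrt{y^2-s^2}}\frac{dt}{\sqrt{y^2-s^2-t^2}}=1 .$$
Hence $\mathcal A\psi_s=1_{\{y>s\}}$, and $\psi_s(\operatorname{Re}X)$ is integrable. It is therefore enough to approximate $\mathcal A\psi$ when $\psi\ge0$ is even, continuous and compactly supported.

Neumann's addition formula states that $\sum_{m\in\mathbb Z}J_m(x)^2e^{imt}=J_0(2x\sin(t/2))$. For $y>0$, the measure $2\sum_{m\in2\mathbb Z}J_m(\lambda y)^2\delta_{m/\lambda}$ thus has Fourier transform
$$J_0\big(2\lambda y\sin\tfrac t{2\lambda}\big)+J_0\big(2\lambda y\cos\tfrac t{2\lambda}\big)\longrightarrow J_0(yt)\qquad(\lambda\to\infty).$$
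The limit is the characteristic function of $y\cos\varphi$ with $\varphi$ uniform. Hence
$$2\sum_{m\in2\mathbb Z}\psi(m/\lambda)J_m(\lambda y)^2\longrightarrow\mathcal A\psi(y),$$
and the left side is at most $2\sup\psi$. It is a profile, since $J_{-m}^2=J_m^2$. ∎

For a complex Gaussian variable $Y$ with $\mathbb E|Y|^2\le1/2$, and for $|v|\le 1/2$, define
$$\mathcal B_{q,m}(Y)=\sum_{l\ge0}\frac{G_{q+m+2l}}{2^{m/2+l}}\,\frac{:\!\bar Y^{m+l}Y^l\!:}{(m+l)!\,l!},\qquad\Psi_{q,m}(v)=\sum_{l\ge0}\frac{G_{q+m+2l}^2\,(v/2)^{m+2l}}{(m+l)!\,l!}.$$
These series converge, because $G_Q^2\le\|G\|^2Q!$ and trinomial coefficients of order $Q$ are at most $3^Q$. By (3),
$$\mathbb E\,\mathcal B_{q,m}(Y)\overline{\mathcal B_{q,m}(Y')}=\Psi_{q,m}(\mathbb EY\bar Y')\tag{7}$$
whenever $\mathbb EY\bar Y'$ is real. For $q=q_m(k)$, put
$$\Phi_{k,m}(u)=\frac{\Psi_{q,m}(uL_k)}{\Psi_{q,m}(L_k)},\qquad b_{k,m}(X)=\frac{\mathcal B_{q,m}(\sqrt{L_k}X)}{\sqrt{\Psi_{q,m}(L_k)}} .$$
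In Lemmas 2–4 the design is fixed, and constants may depend on it.

**Lemma 2.** *As $k\to\infty$, the following hold for each $m$.*

- *(a) $\Phi_{k,m}(u_k)\to1$ whenever $u_k\to1$.*
- *(b) $\Phi_{k,m}(L(2^ks)/L_k)\le c\max(1,s^{H-1})$ for all $s>0$ and all large $k$.*
- *(c) $|b_{k,m}(X)|^2\to f_m(|X|)$ in $L_1$.*
- *(d) $(q-1)!/\Psi_{q,m}(L_k)\le c\,qL_k^{-m}$.*

*Proof.* In Case II, $\Psi_{q,m}(v)/v^m$ is continuous and positive on $[0,1/2]$. This gives (a) and (d), and shows that $b_{k,m}(X)\to\pm\bar X^m/\sqrt{m!}$ in $L_2$. It also gives $\Phi_{k,m}(u)\le cu^m$, so (b) follows from Potter's bound for slowly varying functions.

In Case I, write $p=m+2l$. By (1),
$$G_{q+p}/G_q=(-1)^{p/2}q(q+2)\cdots(q+p-2).$$
The square of this ratio is at most $q(q+1)\cdots(q+p-1)$, and $2^{-p}/((m+l)!\,l!)\le1/p!$. Since $qL_k\to\lambda^2/2$, we obtain
$$\Psi_{q,m}(uL_k)/G_q^2\le(1-uL_k)^{-q}\le e^{cu}\qquad(0\le uL_k\le1/2).\tag{8}$$
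Taking $u=3$ shows that, for $0\le u\le2$, the $l$th term of the series on the left is at most $c(2/3)^p$.

Moreover, $(G_{q+p}/G_q)(L_k/2)^{p/2}\to(i\lambda/2)^p$. So the left side of (8) converges uniformly on $[0,2]$ to a continuous function that is positive at $1$. This proves (a). Also, in $L_2$,
$$\frac{\mathcal B_{q,m}(\sqrt{L_k}X)}{G_q}\longrightarrow\sum_{l\ge0}\frac{(i\lambda/2)^{m+2l}:\!\bar X^{m+l}X^l\!:}{(m+l)!\,l!}.$$
By (2), the limit is the coefficient of $e^{-im\varphi}$ in $\exp(i\lambda\operatorname{Re}(Xe^{i\varphi})+\lambda^2/4)$. Its modulus is $e^{\lambda^2/4}|J_m(\lambda|X|)|$, which proves (c).

For $s\ge1$, the left side of (b) is at most one. For $s<1$, use (8) and $L(2^ks)/L_k\le(1+2\log(1/s))^{1/3}$. Finally, (d) follows from $\Psi_{q,m}(L_k)\ge G_q^2(L_k/2)^m/m!$ and $(q-1)!\le q\,((q-2)!!)^2$. ∎

### 4.2 One time scale

Let
$$\chi(\tau)=c_0\int_1^2e^{-\omega^2\tau^2}\omega^{1-2H}d\omega,$$
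with $c_0$ chosen so that $\chi(0)=1$. A change of variables gives a constant $c_1>0$ such that
$$\sum_{k\in\mathbb Z}4^{-k(1-H)}\chi(2^{-k}\tau)=c_1\tau^{2H-2}\qquad(\tau>0).\tag{9}$$

Let $\zeta$ be a stationary complex Gaussian process with covariance $L$. *Stage $k$* of a design is a finite set $\mathcal J_k$ of *blocks*. For each $m$ in the design, with $q=q_m(k)$, it contains $N=k4^q$ blocks $j$. These have parameters $m_j=m$, $q_j=q$ and $a_j=a>0$, where
$$\frac{2N(a^2/2)^q}{(q-1)!}\,\Psi_{q,m}(L_k)=w_m4^{-k(1-H)}.\tag{10}$$
Each block carries two stationary complex Gaussian processes $\xi_j$ and $\eta_j$, with respective covariances
$$e_j(\tau)=\exp(-4^{-k}\tau^2/q),\qquad\tilde e_j(\tau)=\chi(2^{-k}\tau)\,e_j(\tau)^{1-q}.$$
The function $\tilde e_j$ is a mixture of Gaussian covariances, and $0<\tilde e_j\le e_j$. All the processes $\zeta,\xi_j,\eta_j,Z_0$ are independent. Put
$$P_j(t)=\frac{2(a^2/2)^{q/2}}{(q-1)!}\operatorname{Re}\Big[\overline{\xi_j(t)}^{\,q-1}\eta_j(t)\,\mathcal B_{q,m}(\zeta(t))\Big].\tag{11}$$
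These processes are mutually orthogonal, and by (7),
$$\mathbb EP_j(t)P_j(t+\tau)=\frac{2(a^2/2)^q}{(q-1)!}\,\chi(2^{-k}\tau)\,\Psi_{q,m}(L(\tau)).\tag{12}$$

**Lemma 3.** *For all large $k$, we have $q_j\le k$ for $j\in\mathcal J_k$, and*
$$2\sum_{j\in\mathcal J_k}a_j^2\le k^{-2}e^{-g_k},\qquad\sum_{j\in\mathcal J_k}(6a_j^2)^{q_j}\le e^{g_k/4}4^{-k(1-H)}.\tag{13}$$

*Proof.* By (10) and Lemma 2(d),
$$N(6a^2)^q\le c\,q\,12^qL_k^{-m}4^{-k(1-H)}.$$
Since $q+\log(1/L_k)=o(g_k)$, the second bound follows.

That bound implies $a^{2q}\le2^{-k(1-H)}$ for large $k$. Hence $Na^2\le k4^q2^{-k(1-H)/q}$, and the first bound follows from $q+g_k=o(k/q)$. This relation holds in Case I because $q\asymp k^{1/3}$ and $g_k\asymp\sqrt{k\log k}$. It holds in Case II by (6). ∎

Next we replace $\zeta$ by its time average. Let $X_T$ be $\int_0^T\zeta(t)\,dt$ normalized to unit variance, so that $X_T$ has the law of $X$. Let $f$ be a real measurable function on $[0,1]$ with $|f|\le1$, and write $x=2^{-k}T$. Define
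$$I_k=T^{-H}\int_0^Tf(t/T)\sum_{j\in\mathcal J_k}P_j(t)\,dt,\qquad\pi_f(x)=x^{2-2H}\int_0^1\!\!\int_0^1f(t)f(s)\chi(x|t-s|)\,dt\,ds\ge0 .$$
Let $Y_{k,m}=(N(q-1)!)^{-1/2}\sum_j\bar\xi_j^{\,q-1}\eta_j$, where the sum runs over the blocks of stage $k$ with $m_j=m$. This process has covariance $\chi(2^{-k}\tau)$. By (10),
$$I_k=x^{1-H}\sum_m\sqrt{2w_m}\operatorname{Re}\int_0^1f(t)Y_{k,m}(Tt)\frac{\mathcal B_{q,m}(\zeta(Tt))}{\sqrt{\Psi_{q,m}(L_k)}}\,dt .$$
Let $I_k'$ be the same expression with the last fraction replaced by $b_{k,m}(X_T)$. Given $\zeta$ and the $\xi_j$, the variable $I_k'$ is linear in the $\eta_j$, and hence centred Gaussian. Denote its conditional variance by $V_k$. Finally, put $\varpi(x)=\min(x^{1-H},x^{1-2H})$.

**Lemma 4.** *If $F_*$ is the profile of the design, then*
$$\delta_k:=\sup_{T>0,\ |f|\le1}\frac{\mathbb E(I_k-I_k')^2+\mathbb E\big|V_k-\pi_f(x)F_*(|X_T|)\big|}{\varpi(x)^{1/2}}\longrightarrow0\qquad(k\to\infty).$$

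*Proof.* We have $\mathbb E(I_k')^2=\mathbb EV_k=\pi_f(x)\sum_mw_m\le c\varpi(x)$. By Lemma 2(b),
$$\mathbb EI_k^2\le c\,x^{1-2H}\int_0^x\chi(s)\max(1,s^{H-1})\,ds\le c\varpi(x).$$
So the quotient is at most $c\varpi(x)^{1/2}$, which is small when $x$ is near $0$ or $\infty$. It remains to treat $x$ in a compact subset of $(0,\infty)$. There $T\to\infty$ and $L(T)/L_k\to1$.

For $t\in[0,1]$, the integral $\int_0^1L(T|t-s|)\,ds$ lies between $L(T)$ and $2\int_0^{1/2}L(Ts)\,ds$. The latter is asymptotic to $L(T)$ by Karamata's theorem. Therefore
$$u_t:=\mathbb E[\zeta(Tt)\bar X_T]/\sqrt{L_k}\to1\quad\text{uniformly in }t\in[0,1].$$
By (7), $\mathbb E(I_k-I_k')^2$ is at most
$$x^{2-2H}\sum_mw_m\int_0^1\!\!\int_0^1\Big|\Phi_{k,m}\Big(\frac{L(T|t-s|)}{L_k}\Big)-\Phi_{k,m}(u_t)-\Phi_{k,m}(u_s)+1\Big|\,dt\,ds .$$
This tends to zero by Lemma 2(a), (b) and dominated convergence.

Next, $V_k=\sum_mw_m|b_{k,m}(X_T)|^2\hat\pi_m$. Here $\hat\pi_m$ is independent of $\zeta$, and is the average of $N$ independent copies of
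$$\frac{x^{2-2H}}{(q-1)!}\int_0^1\!\!\int_0^1f(t)f(s)\,\tilde e_j(T|t-s|)\,\overline{\xi_j(Tt)}^{\,q-1}\xi_j(Ts)^{q-1}\,dt\,ds .$$
This variable has mean $\pi_f(x)$. Its $L_2$ norm is at most $x^{2-2H}\sqrt{(2q-2)!}/(q-1)!\le x^{2-2H}2^q$. Thus $\mathbb E|\hat\pi_m-\pi_f(x)|\le x^{2-2H}k^{-1/2}$, and Lemma 2(c) finishes the proof. ∎

### 4.3 Reduction to the resonant terms

Put $\kappa^2=|\mathcal K|^2c_1/(H(2H-1))$. Choose $F$ as in Lemma 1 such that $\kappa^2F(|X|)$ has the law of $W$. In Case I this is done by a quantile transformation. Take the designs given by Lemma 1.

By Lemmas 3 and 4, there are integers $2\le k_1<k_2<\cdots$ with the following property. For $k\ge k_n$, stage $k$ of the $n$th design satisfies (13), $n\le q_j\le k$ and $\delta_k\le1/n$. We also take $k_1$ so large that $e^{-g_k}\le L_k^2$ for $k\ge k_1$, and $e^{-\sqrt\tau}\le L(\tau)$ for $\tau\ge4^{k_1}$.

From now on, stage $k$ is taken from design number $n(k)=n$, where $k_n\le k<k_{n+1}$. The index $j$ runs over the blocks of all stages $k\ge k_1$.

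Let $R(\tau)=2\sum_ja_j^2e_j(\tau)$. We claim that $R\le L$. It suffices to show that stage $k$ contributes at most $k^{-2}L(\tau)$. For $\tau\le4^k$, this follows from (13) and $e^{-g_k}\le L_k^2\le L(4^k)$. For $\tau>4^k$, it follows from (13) and $e_j(\tau)\le e^{-\tau/k}\le e^{-\sqrt\tau}$. In particular, $L+R\le\varepsilon\le1/3$.

Given real frequencies $\theta_0$ and $\theta_j$, put $\vartheta_j=(q_j-1)\theta_j+m_j\theta_0$ and
$$U(t)=\sqrt2\operatorname{Re}\Big[\zeta(t)e^{i\theta_0t}+\sum_ja_j\big(\xi_j(t)e^{i\theta_jt}+\eta_j(t)e^{i\vartheta_jt}\big)\Big].$$
This is a stationary Gaussian process. Its covariance is $r=r_0+\sum_jr_j$, where
$$r_0(\tau)=L(\tau)\cos\theta_0\tau,\qquad r_j(\tau)=a_j^2\big(e_j(\tau)\cos\theta_j\tau+\tilde e_j(\tau)\cos\vartheta_j\tau\big).$$
Thus $|r|\le L+R\le2L$, as both theorems require.

Define $Z$ by (5), and expand $G(Z)=\sum_Q G_Q:\!Z^Q\!:/Q!$ into Wick monomials. The process $P_j$ in (11) is exactly the sum of the monomials $\bar\xi_j^{\,q_j-1}\eta_j:\!\bar\zeta^{m_j+l}\zeta^l\!:$, $l\ge0$, and of their conjugates, with their coefficients in this expansion. Their oscillating factors cancel by the choice of $\vartheta_j$.

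By (3), distinct monomials are orthogonal even at different points. So $\Delta=G(Z)-\sum_jP_j$ is orthogonal to $\sum_jP_j$, and has covariance
$$D(z,\tau)=\Gamma_G(C(z,\tau))-\sum_j\mathbb EP_j(0)P_j(\tau).$$

**Proposition 1.** *The frequencies can be chosen so that*
$$\operatorname{Var}\int_0^T\!\!\int_{\mathcal K}\Delta\,d\mathbf x\,dt=o(T^{2H}),\qquad\text{and}\qquad v_Q(T)=o(T^{2H})\ \text{ for every odd }Q.$$

*Proof.* Choose $\theta_0$ and the $\theta_j$ independently, with characteristic function $(1-|t|)^+$. Write $\mathbb E_\theta$ for the corresponding average. For $\tau\ge1$, the angles $\varphi_0=\theta_0\tau$ and $\varphi_j=\theta_j\tau$ are independent and uniform modulo $2\pi$.

*Step 1.* We show that, for $\tau\ge1$ and $z\le\mathcal D$,
$$|\mathbb E_\theta D(z,\tau)|\le\|G\|^2\Big[\bar C_0(\tau)+3R(\tau)\sum_j(6a_j^2)^{q_j}e_j(\tau)\Big].\tag{14}$$
Since $|r|\le\sigma^2$, convexity gives
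$$|C^Q-r^Q|\le(\sigma^2+(1-\sigma^2)|C_0|)^Q-\sigma^{2Q}\le|C_0|.$$
Replacing $\Gamma_G(C)$ by $\Gamma_G(r)$ therefore costs at most the first term of (14).

Expand $\Gamma_G(r)$ into monomials $r_0^p\prod_jr_j^{l_j}$. The expansion converges absolutely, and all total degrees are odd. The $m_j$ are even, so the shift $\varphi_0\mapsto\varphi_0+\pi$ changes the sign of $r_0$ and fixes every $r_j$. A monomial with non-zero mean thus has $p$ even, and hence some $l_j$ odd.

Only $r_j$ depends on $\varphi_j$, through the harmonics $\pm1$ and $\pm(q_j-1)$. As $q_j-1$ is even, a vanishing sum of an odd number of these harmonics has at least $q_j$ terms. With exactly $q_j$ terms, it consists of one harmonic $\pm(q_j-1)$ and $q_j-1$ harmonics $\mp1$. So the mean of $r_j^l$ over $\varphi_j$ vanishes for odd $l<q_j$. For $l=q_j$ it equals
$$2q(a^2/2)^q\,\chi(2^{-k}\tau)\cos m\varphi_0,$$
where $q,m,a,k$ are the parameters of block $j$.

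The mean of $\cos^p\varphi_0\cos m\varphi_0$ is $2^{-p}\binom pl$ if $p=m+2l$ with $l\geq0$, and is zero otherwise. The monomials $r_0^pr_j^{q}$, $p\ge0$, therefore contribute
$$\sum_{l\ge0}\gamma_{q+m+2l}\binom{q+m+2l}{q}\binom{m+2l}{l}\,2q\Big(\frac{a^2}2\Big)^q\chi(2^{-k}\tau)\Big(\frac{L(\tau)}2\Big)^{m+2l}.$$
This is exactly (12), so these terms cancel in $\mathbb E_\theta D$.

Every other monomial with non-zero mean is divisible by $r_j^{q_j}r_{j'}$ for some blocks $j,j'$, possibly equal. Recall that $|r_j|\le2a_j^2e_j$ and $L+R\le1/3$. For fixed $j$, the absolute values of these terms in the expansion of $r^Q$ add up to at most
$$\frac{Q!}{q_j!\,(Q-q_j-1)!}\,(2a_j^2e_j)^{q_j}R\,(L+R)^{Q-q_j-1}\le3R\,(6a_j^2)^{q_j}e_j .$$
Multiplying by $\gamma_Q$ and summing proves (14).

*Step 2.* We show that the right side of (14) is integrable against $\tau^{1-2H}d\tau$ on $[1,\infty)$. For the first term, this is Condition 3.

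If $j\in\mathcal J_k$ and $j'\in\mathcal J_{k'}$, then
$$\int_0^\infty\tau^{1-2H}e_je_{j'}\,d\tau\le c\,k\,4^{(1-H)\min(k,k')}.$$
By (13), the integral of the second term is at most
$$c\sum_kk\,e^{g_k/4}\sum_{k'}k'^{-2}e^{-g_{k'}}4^{-(1-H)(k-k')^+}\le c\sum_kk\,e^{g_k/4}\big(e^{-g_k/2}+2^{-(1-H)k}\big).$$
Here we separated $k'\ge k/2$, where $g_{k'}\ge g_k/2$, from $k'<k/2$. The last series converges by (6).

*Step 3.* Let $S(T)$ be the variance in the statement. We have
$$\mathbb E_\theta S(T)\le2|\mathcal K|^2T\int_0^T\sup_{z\le\mathcal D}|\mathbb E_\theta D(z,\tau)|\,d\tau,$$
and $|D|\le\|G\|^2$. Since $1/2<H<1$, Step 2 shows that $\int_0^\infty T^{-1-2H}S(T)\,dT$ is finite for almost every choice of frequencies.

Fix such a choice, and let $\nu$ be the spectral measure of $t\mapsto\int_{\mathcal K}\Delta\,d\mathbf x$. Then
$$S(T)=\int\Big|\int_0^Te^{i\omega t}dt\Big|^2\nu(d\omega),\qquad\int_0^\infty T^{-1-2H}S(T)\,dT=c\int|\omega|^{2H-2}\nu(d\omega)<\infty .$$
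The function $T^{-2H}|\int_0^Te^{i\omega t}dt|^2$ is at most $4|\omega|^{2H-2}$, and tends to zero for $\omega\ne0$. Dominated convergence gives $S(T)=o(T^{2H})$.

For odd $Q$, the argument of Step 1 gives $|\mathbb E_\theta C^Q|\le\bar C_0+c_Q\sum_{j:q_j\le Q}e_j$ when $\tau\ge1$. The sum has finitely many terms, since $q_j\ge n(k)$ for $j\in\mathcal J_k$. So the argument of Step 3 applies to $H_Q(Z)$ as well. Almost every choice of frequencies works for $\Delta$ and for all odd $Q$ simultaneously. ∎

### 4.4 Proof of Theorems 2 and 3

Fix the frequencies given by Proposition 1. Assertion (iii) follows at once, since $G$ is odd.

To prove (i), we may rescale $T$ and consider only times in $[0,1]$. Let $f$ be a step function on $[0,1]$ with $|f|\le1$. By Proposition 1,
$$T^{-H}\int_0^T\!\!\int_{\mathcal K}f(t/T)\,G(Z(\mathbf x,t))\,d\mathbf x\,dt=|\mathcal K|\sum_{k\ge k_1}I_k+o_{L_2}(1).$$
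The sums $\sum_k\varpi(2^{-k}T)^{1/2}$ are bounded in $T$, each term tends to zero as $T\to\infty$, and $\delta_k\to0$. Hence $\sum_k\delta_k\varpi(2^{-k}T)^{1/2}\to0$. The differences $I_k-I_k'$ are orthogonal, so we may replace each $I_k$ by $I_k'$ with a total error $o_{L_2}(1)$.

Given $\zeta$ and all the $\xi_j$, the sum $\sum_kI_k'$ is centred Gaussian with variance
$$\sum_{k\ge k_1}V_k=\sum_{k\ge k_1}\pi_f(2^{-k}T)\,F_{n(k)}(|X_T|)+o_{L_1}(1).\tag{15}$$
By (9), for every $T$,
$$|\mathcal K|^2\sum_{k\in\mathbb Z}\pi_f(2^{-k}T)=\kappa^2s_f^2,\qquad\text{where }s_f^2=\operatorname{Var}\int_0^1f\,dB_H .$$
The weights $\pi_f(2^{-k}T)$ are non-negative. For each $k_0$, those with $k\le k_0$ have a sum tending to zero. Consequently,
$$|\mathcal K|^2\sum_{k\ge k_1}\pi_f(2^{-k}T)F_{n(k)}(y)\longrightarrow\kappa^2s_f^2F(y)$$
at every $y$ where $F_n(y)\to F(y)$.

The law of $X_T$ does not depend on $T$. So $|\mathcal K|^2\sum_kV_k$ converges in distribution to $s_f^2W$. The characteristic function of $|\mathcal K|\sum_kI_k'$ at $\omega$ therefore tends to $\mathbb E\exp(-\omega^2s_f^2W/2)$. By the Cramér–Wold device, (i) follows.

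If $\mathbb EW=\infty$, then (ii) follows from (i) and Fatou's lemma. Otherwise, take expectations in (15) with $f=1$, and use $\mathbb EF_n(|X|)\to\mathbb EF(|X|)$. This gives $T^{-2H}\operatorname{Var}A_T\to\mathbb EW$. Since also $\operatorname{Var}A_T\le cT^2$, we get $\operatorname{Var}A_T\le cT^{2H}$ for all $T>0$. The increments of $A$ are stationary and $2H>1$, so Kolmogorov's criterion gives tightness in $C[0,1]$. ∎

## 5 Examples

### 5.1 Perturbations of a Gneiting covariance

For $2-2H<\beta<1$, consider the member of the Gneiting class [3]
$$C_0(z,\tau)=(1+\tau^2)^{-\beta/2}\exp\big(-z^2(1+\tau^2)^{-\beta/d}\big).$$
It is positive, and satisfies Conditions 1–3 with $m=1$. By [10], its sojourn functionals $M_T^{(1)}(u)$ are asymptotically normal.

The perturbed field of Theorem 2 still satisfies Conditions 1 and 2, and its covariance is uniformly within $2\varepsilon$ of $C_0$. At level zero, its limit law can be any of the following.

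- A symmetric $\alpha$-stable law, $0<\alpha<2$, when $W$ is positive $\alpha/2$-stable. This includes the Cauchy law.
- A Student law, when $1/W$ has a gamma law, or a Laplace law, when $W$ is exponential.
- A law with an atom at zero, when $W$ takes the values $0$ and $1$.

When $0<\mathbb EW<\infty$, Theorem 2(ii) shows that the convergence also holds with normalization by the standard deviation. Taking $C_0(z,\tau)=e^{-\tau^2}$ instead gives the same limits for the time spent above zero by a mixing stationary Gaussian process on the line.

### 5.2 Correlations with almost power decay

Keep the Gneiting covariance $C_0$. In Theorem 3, take $h(y)=\cosh(2y/\alpha)$ with $\alpha>0$. Then $\mathbb P(W>s)\sim(2s)^{-\alpha/2}$. The limit has finite absolute moments of order $p>0$ exactly when $p<\alpha$.

This holds for every odd non-polynomial $G\in L_2(\phi)$. The field can be chosen with, for instance,
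$$\bar C(\tau)=O\big(\tau^{-1/\log\log\log\tau}\big),$$
and it has $C\ge-1/3$. By Theorem 1(d), no limit of infinite variance is possible if this exponent is replaced by a negative constant.

## 6 Discussion

The sign condition in [10] cannot be removed, even if normality is weakened to the assertion that the limit has some finite moment of positive order. Indeed, $W$ in Theorem 2 is arbitrary. The obstruction is confined to odd non-polynomial transformations, and so, among the two sojourn functionals, to $M_T^{(1)}(0)$. In the examples, the order of the chaoses that carry the fluctuations tends to infinity with $T$.

The frequencies in Proposition 1 are chosen at random, so the covariances are not fully explicit. We do not claim that Gaussian scale mixtures exhaust the possible limits. We also do not know whether the full family of Theorem 2, obtained with logarithmic decay, persists at the faster rates of Theorem 3. The main question left open is whether the limit must be a Gaussian scale mixture whenever every fixed chaos is negligible.
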